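\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,enumerate}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{ex}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\Wh}{\mathscr{W}}
\newcommand{\mo}{\mathscr{P}}
\newcommand{\Qi}{\mathscr{Q}}
\newcommand{\Ei}{\mathscr{E}}
\newcommand{\No}{\mathcal{N}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}

\title[Asymptotic equivalence for arbitrary Lévy noise]{Asymptotic equivalence for arbitrary Lévy noise and the reduction modulo a lattice}
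\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An unknown Hölder drift is observed at $n$ equidistant times through an arbitrary Lévy noise. Provided the noise level stays above a polynomial floor, we show that this experiment is globally asymptotically equivalent to Gaussian white noise for all $n\in[N,N^2]$ outside a bounded number of octaves. The bound does not depend on the Lévy process, and exceptions do occur. We then identify the noise level. With sharp constant, and up to a power of $\log n$ in the sampling frequency, it is the level obtained by reducing the increments modulo a single well chosen number. As a consequence, and up to the same logarithms, jumps of any intensity can be ignored next to a Brownian motion if and only if the Lévy measure is close to a lattice.
\end{abstract}

\maketitle

\section*{Introduction}
Suppose that the process
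\begin{equation}\label{X}
X_t=\int_0^tf(s)ds+L_t,\qquad t\in[0,1],
\end{equation}
is recorded at the times $i/n$, $i=0,\dots,n$. Here:
\begin{itemize}
\item the drift $f$ is unknown and belongs to a Hölder class $\F$ of exponent $\alpha\in(0,1]$;
\item $L$ is a real Lévy process of known law, with Gaussian coefficient $\sigma^2\geq0$ and Lévy measure $\nu$;
\item the law of $L$ may change with $n$. The jumps may have infinite variation, $\nu$ may be purely atomic, and each sampling interval may contain many large jumps.
\end{itemize}
Mariucci \cite{M15} asked what sampling costs for inference on $f$, and whether the sample can be traded for a simpler experiment. She treated a Brownian motion plus a compound Poisson process of bounded intensity, both allowed to be inhomogeneous in time, and proved equivalence with the white noise model in which the jumps are erased. Her proof has two cases. Jumps with a density are removed by a threshold, and integer jumps are removed by reducing each increment modulo $1$. Two problems remain:
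\begin{enumerate}
\item For which Lévy noises is the sample equivalent to some white noise?
\item What is the level of that white noise, and when is it the level of the Brownian part alone?
\end{enumerate}
We solve both, up to a few octaves of sample sizes for the first and up to logarithms for the second, without any regularity assumption on $\nu$. The reduction modulo a lattice, which looks like a device for one special case, turns out to govern every Lévy process.

Non-parametric asymptotic equivalence goes back to \cite{BL,N96}. The result closest to problem (1) is that of Grama and Nussbaum \cite{GN} on regression with non-Gaussian errors. It concerns one fixed positive error density satisfying smoothness and moment conditions, and irregular densities can lead to non-Gaussian limits \cite{MR}. In \eqref{X} the error law changes with $n$, need not converge under any normalization, and can have polynomially many sharp peaks. Other Gaussian approximations for Lévy processes concern the Lévy density \cite{M16} or the small jumps \cite{CDM}. As for problem (2), Fisher informations of models built on stable processes are computed in \cite{AJ}, and \cite{GLM} gives conditions under which thresholding estimates a drift efficiently. Gradient bounds in terms of the characteristic exponent are proved in \cite{SSW}, under regularity conditions on its growth. We know of no earlier result that determines the information for a general exponent, or that derives arithmetic structure from the fact that jumps can be ignored.

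Let $\mo_n$ be the experiment generated by the whole path of \eqref{X} and $\Qi_n$ the one generated by $(X_{i/n})_{i=0}^n$. For $w>0$, let $\Wh(w)$ be the one generated by
$$dy_t=f(t)dt+\sqrt w\,dW_t,\qquad t\in[0,1].$$
Write $I(t)$ for the Fisher information for location of $L_t$, and define $\Psi$ by $|\E e^{iuL_t}|=e^{-t\Psi(u)}$. Two noise levels will be compared:
\begin{equation}\label{vV}
v_n=\frac n{I(1/n)},\qquad V(s)=\inf\Big\{\frac{2\Psi(u)}{u^2}:\ u\neq0,\ \Psi(u)\leq s\Big\}.
\end{equation}
The first involves the density of an increment, which is rarely available. The second is read off the Lévy--Khintchine formula. The ratio $2\Psi(u)/u^2$ is the variance per unit time, at small times, of $e^{iuL_t}/u$, that is, of $L$ wound on a circle of length $2\pi/|u|$.

Here is a version of our results for processes with a Brownian part. The general statements, which do not need one, are in Section \ref{sec:main}.

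\begin{theorem}\label{teo0}
Fix $0<a<\min(2\alpha,1)$ and $A>0$. There are constants $c,C,K>0$ such that the following holds for all large $N$ and every Lévy process with $N^{-a}\leq\sigma^2\leq1$.
\begin{enumerate}
\item For all $n\in[N,N^2]$ outside at most $K$ intervals of the form $[m,2m]$,
$$\Delta\big(\Qi_n,\Wh(v_n)\big)\leq Cn^{-c}.$$
\item If $\int x^2\nu(dx)\leq N^A$, then for all $n\in[N,N^2]$,
$$\big(1-C\log^{-1/4}n\big)V(n\log^6n)\leq v_n\leq\big(1+C\log^{-1}n\big)V(n/\log n).$$
\end{enumerate}
\end{theorem}

From this we obtain a criterion for ignoring the jumps, namely
$$\int\dist(x,h\Z)^2\,\nu(dx)=o(\sigma^2).$$
It is sufficient that this hold for some $h\gg\sigma/\sqrt n$, and necessary that it hold for some $h\geq\sigma/(\sqrt n\log^3n)$. Both cases of \cite{M15} are instances of this one condition. The tolerable intensity depends on the arithmetic of the jump sizes. For $\sigma=1$ it is about $n$ for jumps with a density, about $n^2$ for jumps of sizes $1$ and $\sqrt2$, and unlimited for integer jumps.

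Sections \ref{sec:levy} to \ref{sec:par} set up notation and hypotheses. Section \ref{sec:main} contains the theorems and three examples, and Section \ref{sec:disc} discusses their scope. The equivalence is prepared in Sections \ref{sec:coupling} to \ref{sec:pilot} and the lower bound on $v_n$ in Sections \ref{sec:freq} and \ref{sec:scales}. The pieces are assembled in Section \ref{sec:end}. Two auxiliary facts and the examples are verified in the Appendix.

\section{Assumptions and main results}
\subsection{Lévy processes and their Fisher information}\label{sec:levy}
By the Lévy--Khintchine formula,
$$\Psi(u)=\frac{\sigma^2u^2}2+\int(1-\cos ux)\,\nu(dx).$$
Put $R(h)=\int\dist(x,h\Z)^2\nu(dx)$. Since $2y^2/\pi^2\leq1-\cos y\leq y^2/2$ for $|y|\leq\pi$,
\begin{equation}\label{PsiR}
\sigma^2+\frac4{\pi^2}R(h)\leq\frac{2\Psi(u)}{u^2}\leq\sigma^2+R(h),\qquad h=\frac{2\pi}{|u|}.
\end{equation}

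If $L_t$ has an absolutely continuous density $p_t$, its \emph{score} is $s_t=-p_t'/p_t$, set to $0$ where $p_t=0$, and $I(t)=\E s_t(L_t)^2$. Otherwise $I(t)=\infty$. The same definition on the circle $\R/h\Z$, applied to $L_t$ modulo $h$, gives $I^h(t)$, and we put $v_n^h=n/I^h(1/n)$. Fisher information cannot increase under convolution or reduction modulo $h$. Thus $I$ and $I^h$ are non-increasing, and
$$I^h(t)\leq I(t)\leq\frac1{\sigma^2t},\qquad \sigma^2\leq v_n\leq v_n^h.$$

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(dx)$, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Further, $\tau_xg=g(\cdot-x)$ and $\hat g(u)=\int e^{iuy}g(y)dy$. If $I(t)<\infty$, then $\psi=\sqrt{p_t}$ satisfies
\begin{equation}\label{shift}
-\psi'=\tfrac12s_t\psi,\qquad\|\psi'\|^2=\tfrac14I(t),\qquad\|\tau_x\psi-\psi\|^2\leq\tfrac14x^2I(t).
\end{equation}

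Infinite divisibility turns information at earlier times into regularity. Inequalities of the following kind appear in \cite{LT,BCG,Bob}; a proof is given in the Appendix.

\begin{fact}\label{scores}
Let $j\geq1$ and $I(t/2^j)<\infty$. Then
$$\|s_t(L_t)\|_{2^{j+1}}^2\leq(3/2)^jI(t/2^j),\qquad\|(\sqrt{p_t})''\|\leq I(t/2).$$
The same holds on $\R/h\Z$, with $I^h$ in place of $I$.
\end{fact}

We also use two results from the literature.

\begin{fact}[\cite{BCG}, Proposition 4.1]\label{bcg}
If $p$ is a probability density on $\R$ with $p'\in L^1$, the Fisher information of $p*p*p$ is at most $\frac32\|p'\|_{L^1}^2$.
\end{fact}

\begin{fact}[Sakhanenko \cite{Sak}; see also \cite{Shao}]\label{sak}
Let $q>2$ and let $\zeta$ have mean $0$ and variance $1$. For every $m$ there is a probability space carrying i.i.d. copies $\zeta_1,\dots,\zeta_m$ of $\zeta$ and i.i.d. $\No(0,1)$ variables $Z_1,\dots,Z_m$ such that
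$$\E\max_{l\leq m}\Big|\sum_{i\leq l}(\zeta_i-Z_i)\Big|^q\leq C_q\,m\,\E|\zeta|^q,$$
where $C_q$ depends only on $q$.
\end{fact}

\subsection{Le Cam theory of statistical experiments}\label{sec:lecam}
For experiments $\Ei_j=(P_{j,\theta})_{\theta\in\Theta}$, put $\delta(\Ei_1,\Ei_2)=\inf_\mathsf{K}\sup_\theta\|\mathsf KP_{1,\theta}-P_{2,\theta}\|_{TV}$, and let $\Delta$ be the larger of the two deficiencies \cite{LeCam}. All experiments compared below are dominated and live on Polish spaces, so $\mathsf K$ ranges over Markov kernels. Passing to a sufficient statistic costs nothing, and on a common sample space $\Delta\leq\sup_\theta\|P_{1,\theta}-P_{2,\theta}\|_{TV}$.

The Hellinger distance is given by $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It satisfies $H^2/2\leq\|P-Q\|_{TV}\leq H$, and $H^2$ is subadditive over products. The \emph{affinity} $1-H^2/2$ is multiplicative over products and is not decreased by a kernel. In $\Wh(w)$ the affinity between the drifts $f$ and $g$ is $\exp(-\|f-g\|^2/8w)$. Together with \eqref{shift}, this shows that the laws under $f$ and $g$ satisfy
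\begin{equation}\label{hell}
H^2\leq\frac{\|f-g\|^2}{4w}\ \text{ in }\Wh(w),\qquad H^2\leq\frac{\|f-g\|^2}{4v_n}\ \text{ in }\Qi_n.
\end{equation}
Local results will be made global by the sample splitting device of \cite{N96}.

\begin{fact}\label{split}
Let $\Ei_0,\Ei_1,\Ei_2$ be indexed by $\Theta$, and let $\Theta_1,\dots,\Theta_J\subset\Theta$. If a statistic $\hat\jmath$ of $\Ei_0$ satisfies $P_{0,\theta}(\theta\notin\Theta_{\hat\jmath})\leq\varepsilon$ for all $\theta$, then
$$\Delta(\Ei_0\otimes\Ei_1,\Ei_0\otimes\Ei_2)\leq\varepsilon+\max_j\Delta(\Ei_1|_{\Theta_j},\Ei_2|_{\Theta_j}).$$
\end{fact}

We denote by $\Qi_n^h$ the experiment in which the $n$ increments of $X$ are only seen modulo $h$. Note also that $\Delta(\mo_n,\Wh(\sigma^2))=0$ whenever $\sigma>0$. Indeed, the compensated jump part of $X$ is a function of the path, is independent of the rest, and has a law free of $f$.

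\subsection{The parameter space}\label{sec:par}
Fix $\alpha\in(0,1]$, $M>0$, $B\geq0$, and let
$$\F=\big\{f:[0,1]\to\R:\ |f(0)|\leq B,\ |f(s)-f(t)|\leq M|s-t|^\alpha\big\}.$$
Fix also $\gamma\in(0,1)$, as small as one wishes. Equivalence will be proved for noise levels above the floor
\begin{equation}\label{floor}
\omega_n=n^\gamma\big(B^2n^{-1}+M^2n^{-\min(2\alpha,\,\alpha+1/2)}\big).
\end{equation}
To compute $v_n$ we need to know that the law of an increment lives between two polynomial scales:
\begin{enumerate}
\item[(P)] For a constant $A\geq1$, $\ \Psi(u)\leq n$ if $|u|\leq n^{-A}$, and $\Psi(u)\geq20\,n\log|u|$ if $|u|\geq n^A$.
\end{enumerate}
Nothing is required between these scales. Assumption (P) holds for large $n$ if, for some $a\geq1$, one has $n^{-a}\leq\sigma^2\leq n^a$ and $\int\min(x^2,|x|^{1/a})\nu(dx)\leq n^a$. It also holds for large $n$ for any fixed process whose $\Psi$ grows at least like a positive power of $|u|$.

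\subsection{Main results and examples}\label{sec:main}
The first theorem makes no assumption on the Lévy process.

\begin{theorem}\label{teo1}
There are an integer $k\geq2$ and constants $c,C,K>0$, depending only on $\gamma$, such that the following holds for every Lévy process.
\begin{enumerate}[(a)]
\item If $v_n\geq\omega_n$ and
\begin{equation}\label{slow}
I\big(1/(kn)\big)\leq n^cI(1/n),
\end{equation}
then $\Delta(\Qi_n,\Wh(v_n))\leq Cn^{-c}$. For every $h>0$, the same is true with $\Qi_n^h,I^h,v_n^h$ in place of $\Qi_n,I,v_n$.
\item For every $N\geq2$, the integers $n\in[N,N^2]$ with $v_n\geq\omega_n$ and $\Delta(\Qi_n,\Wh(v_n))>Cn^{-c}$ can be covered by $K$ intervals of the form $[m,2m]$.
\end{enumerate}
\end{theorem}

In particular, for a fixed process only $O(\log J)$ of the first $J$ octaves $[2^j,2^{j+1}]$ contain an exception. The second theorem identifies the noise level.

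\begin{theorem}\label{teo2}
\begin{enumerate}[(a)]
\item For every Lévy process, every $u\neq0$ and $h=2\pi/|u|$,
$$v_n\leq v_n^h\leq\frac n{u^2}\big(e^{2\Psi(u)/n}-1\big).$$
Hence $v_n\leq e^{2\eta}V(\eta n)$ for all $\eta>0$.
\item Under (P), for $n\geq n_0$,
$$V(n\log^6n)\leq\big(1+C\log^{-1/4}n\big)v_n.$$
Moreover, there is $h>0$ such that $v_{n'}^h\leq(1+C\log^{-1/4}n)v_n$ for all $n'\geq n\log^7n$. Here $n_0$ and $C$ depend only on $A$.
\end{enumerate}
\end{theorem}

Part (a) is a known form of the Cramér--Rao inequality \cite{Zh}; the new statement is its converse (b). Whatever the likelihood extracts from $n$ increments is already contained in the residues, modulo one number, of $n\log^7n$ increments.

Consider now a sequence of Lévy processes with characteristics $\sigma_n^2>0$ and $\nu_n$. We call the jumps \emph{negligible} if $\Delta(\Qi_n,\Wh(w_n))\to0$ for some $w_n$ with $w_n/\sigma_n^2\to1$. This is implied by $\Delta(\mo_n,\Qi_n)\to0$. The two properties are the same if $\sigma_n$ is bounded away from zero, because rescaling and \eqref{hell} give $\Delta(\Wh(w),\Wh(\sigma^2))\leq(B+M)|w^{-1/2}-\sigma^{-1}|$.

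\begin{theorem}\label{teo3}
Let $\omega_n\leq\sigma_n^2\leq1$ for large $n$, and consider the condition
\begin{equation}\label{lattice}
\int\dist(x,h_n\Z)^2\,\nu_n(dx)=o(\sigma_n^2).
\end{equation}
\begin{enumerate}[(a)]
\item If \eqref{lattice} holds with $h_n\sqrt n/\sigma_n\to\infty$, the jumps are negligible. Moreover, $\Delta(\Qi_n^{h_n},\Wh(w_n'))\to0$ for some $w_n'$ with $w_n'/\sigma_n^2\to1$.
\item If the jumps are negligible and (P) holds, then \eqref{lattice} holds for some $h_n\geq\sigma_n/(\sqrt n\log^3n)$.
\end{enumerate}
\end{theorem}

In the examples $\gamma$ is taken small enough.

\begin{ex}\label{ex1}
Pure jump noise. Let $L$ be fixed, with $\Psi(u)\geq|u|^{\beta-o(1)}$ as $|u|\to\infty$ for some $\beta\in(0,2)$. Suppose that $2/\beta-1<\min(2\alpha,\alpha+1/2)$, and that $\beta>1$ or $B=0$. Then $\Qi_n$ is asymptotically equivalent to $\Wh(v_n)$ as $n\to\infty$ outside $O(\log J)$ of the first $J$ octaves. If $\Psi(u)=|u|^{\beta+o(1)}$, there are no exceptions and $v_n=n^{1-2/\beta+o(1)}$. This covers, for instance, the atomic measure $\nu=\sum_{j\geq0}2^{\beta j}\delta_{2^{-j}}$.
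\end{ex}

\begin{ex}\label{ex2}
Compound Poisson jumps of high intensity. Let $\sigma=1$ and $\nu_n=n^\varrho G$, where $G$ is a fixed law with finite variance. Then $\Delta(\mo_n,\Qi_n)\to0$ if $\varrho<\varrho_*$, and not if $\varrho>\varrho_*$, where:
\begin{itemize}
\item $\varrho_*=\infty$ if $G$ is carried by $\Z$;
\item $\varrho_*=d/(d-1)$ if the support of $G$ consists of $d\geq2$ algebraic numbers that are linearly independent over $\mathbb Q$;
\item $\varrho_*=1$ if $G$ has a density.
\end{itemize}
The two cases of \cite{M15} are thus the ends $d=1$ and $d=\infty$ of one scale. Diophantine approximation has been used in a similar way to separate signals in Gaussian interference channels \cite{EO}.
\end{ex}

\begin{ex}\label{ex3}
An exceptional Merton model. Let $\sigma_n^2=1/n$ and $\nu_n=n\log n\cdot\No(0,1)$. Then (P) holds and $v_n\asymp1$, but $\Qi_n$ is not asymptotically equivalent to $\Wh(w_n)$ for any sequence $w_n$. Also $V(\frac12n\log n)\geq\frac12n\log n$. So the exceptions in Theorem \ref{teo1}(b) cannot be removed, and at least one power of $\log n$ is needed in Theorem \ref{teo2}(b).
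\end{ex}

\subsection{Discussion}\label{sec:disc}
\begin{remark}
Some floor is unavoidable. The class $\F$ contains functions of norm about $Mn^{-\alpha}$ that integrate to zero on each sampling interval, and white noise detects them unless its level is much larger than $M^2n^{-2\alpha}$. For $B=0$ and $v_n\asymp1/n$, the floor \eqref{floor} amounts to the classical condition $\alpha>1/2$ of \cite{BL}.

The term $B^2/n$ is needed because a fine lattice can hide a constant. Take $\sigma^2=B^2/n$ and jumps of size $B/n$ with intensity $n^3$. Theorem \ref{teo2}(a) with $h=B/n$ gives $v_n\asymp B^2/n$, and \eqref{slow} holds. White noise of this level separates $f=0$ from $f=B$ with vanishing error. In $\Qi_n$ the difference amounts to adding $1$ to each of $n$ Poisson variables of mean $n^2$, so that $H^2\leq1/n$. We do not claim that the exponent $\alpha+1/2$ is optimal.
\end{remark}

\begin{remark}
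As in the definition of the experiments in \cite{M15}, the only parameter is $f$. The kernels of that paper have the further merit of not depending on the jump law, and they allow inhomogeneity in time. Ours use the law of $L$ and the stationarity of its increments, although the passage from $\Qi_n$ to $\Qi_n^h$ uses only $h$. For the necessary condition in Theorem \ref{teo3}(b), a known law gives the stronger statement. We have not determined the best power of the logarithm in Theorem \ref{teo2}(b), which lies between $1$ and $6$.
\end{remark}

\section{Proofs}
The proof of Theorem \ref{teo1}(a) follows the scheme of \cite{N96,GN}: couple the likelihoods locally on blocks, then localize with a preliminary estimator. The point is that every step can be controlled by the single ratio in \eqref{slow}.

\subsection{A Gaussian coupling for weighted sums}\label{sec:coupling}
The next lemma plays the role of the functional Hungarian construction of \cite{GNh}. For i.i.d. variables it follows from Fact \ref{sak} by symmetrization. We write $\osc_J(a)=\max_Ja-\min_Ja$.

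\begin{lemma}\label{coupling}
Let $\zeta$ have mean $0$ and variance $1$, with $|\zeta|\leq T$. Let $m\geq2$ be a power of two and $q\geq4$. There is a coupling of i.i.d. copies $(\zeta_i)_{i\leq m}$ of $\zeta$ with i.i.d. $\No(0,1)$ variables $(Z_i)_{i\leq m}$ such that, for all $a\in\R^m$,
$$\Big\|\sum_ia_i(\zeta_i-Z_i)\Big\|_4^2\leq C_qT^2m^{2/q}\log m\,\Big(\max_ia_i^2+\sum_J\osc_J(a)^2\Big),$$
where $J$ runs over the dyadic subintervals of $\{1,\dots,m\}$.
\end{lemma}
\begin{proof}
Start from the coupling of Fact \ref{sak} and call $Y$ the maximum appearing there, so that $\|Y\|_4\leq C_qTm^{1/q}$. Consider the group of permutations of $\{1,\dots,m\}$ that map dyadic intervals onto dyadic intervals. Apply one independent, uniformly distributed element of this group to both sequences. They remain i.i.d., and the law of $e=(\zeta_i-Z_i)_i$ becomes invariant under the group. Also $|\sum_{i\in J}e_i|\leq2Y$ for each dyadic $J$.

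Let $J^-,J^+$ be the halves of $J$, let $d_J=\sum_{J^-}e_i-\sum_{J^+}e_i$, and denote averages by a bar. The Haar expansion reads
$$\sum_ia_ie_i=\bar a\sum_ie_i+\frac12\sum_{|J|\geq2}(\bar a_{J^-}-\bar a_{J^+})\,d_J.$$
Exchanging the halves of $J$ changes the sign of $d_J$ and leaves $d_{J'}$ unchanged for the other $J'$ of the same length. So the vector $(d_J)_{|J|=l}$ keeps its law when its entries are multiplied by independent signs. By Khintchine's inequality, the terms with $|J|=l$ have a sum of $L^4$ norm at most $C\|Y\|_4(\sum_{|J|=l}\osc_J(a)^2)^{1/2}$. Add over the $\log_2m$ lengths and apply the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Local equivalence}\label{sec:local}
Put $\delta=\gamma/6$ and $c=\delta/8$. Let $q$ be the smallest power of two with $q\geq4+48/\delta$, and let $k=q/2$. In this section and the next we assume $v_n\geq\omega_n$ and \eqref{slow}. Constants depend only on $\gamma$, and $n$ is larger than such a constant. The arguments apply word for word on a circle.

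After multiplication by $I(1/n)^{1/2}$, the increments become
$$Y_i=\theta_i+\xi_i,\qquad\theta_i=\sqrt{n/v_n}\int_{(i-1)/n}^{i/n}f(t)dt,$$
where the $\xi_i$ are i.i.d. with density $p=\psi^2$, score $s$ and Fisher information $1$. Let $\Theta\subset\R^n$ be the set of all such vectors $\theta$. For $l=|i-j|$ we have $|\theta_i-\theta_j|^2\leq M^2(l/n)^{2\alpha}/(nv_n)$. Treating $\alpha\leq1/2$ and $\alpha>1/2$ separately, we deduce from \eqref{floor} that
\begin{equation}\label{Theta}
|\theta_1|\leq2n^{-3\delta},\qquad|\theta_i-\theta_j|^2\leq n^{-1-6\delta}\,l\,\max(1,l/\sqrt n).
\end{equation}

Set $T=n^c$. Fact \ref{scores} and \eqref{slow} give $\|\psi''\|\leq T$ and $\|s(\xi)\|_q^2\leq CT$. Therefore
$$\E\big[s(\xi)^2\I_{|s(\xi)|>T/4}\big]\leq CT^{2-q/2}\leq Cn^{-3}.$$
Centring and normalizing $s\I_{|s|\leq T/4}$, we get a function $b$ such that
\begin{equation}\label{b}
|b|\leq T,\quad\E b(\xi)=0,\quad\E b(\xi)^2=1,\quad\|b(\xi)-s(\xi)\|_2\leq\frac1n,\quad\|\psi''\|\leq T.
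\end{equation}
Nothing else about the noise will be used. The standard Gaussian law also admits a function $b$ satisfying \eqref{b}.

Let $m$ be the power of two in $[n^{1/2+\delta},2n^{1/2+\delta})$ and let $r=m^{-1/2}$, so that $nr^4\leq n^{-2\delta}$. Denote by $\Ei^{\rm o}$ and $\Ei^{\rm e}$ the experiments generated by the $Y_i$ with odd and with even $i$. Denote by $\mathscr G^{\rm o}$ and $\mathscr G^{\rm e}$ their analogues with real observations $\theta_i+Z_i$, $Z_i\sim\No(0,1)$.

\begin{lemma}\label{local}
Let $\theta^0\in\Theta$ and restrict the parameter to $\{\theta\in\Theta:\max_i|\theta_i-\theta^0_i|\leq r\}$. Then $\Delta(\Ei^{\rm o},\mathscr G^{\rm o})$ and $\Delta(\Ei^{\rm e},\mathscr G^{\rm e})$ are at most $Cn^{-\delta/2}$.
\end{lemma}
\begin{proof}
Subtract $\theta^0$ from the data, put $a=\theta-\theta^0$, and renumber the indices of the given parity consecutively.

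STEP 1: Passage to an exponential family. Let $\kappa(x)=\log\E e^{xb(\xi)}$. Since $rT\to0$, for $|x|\leq2r$ we have
$$|\kappa(x)-x^2/2|\leq CT|x|^3,\qquad\big|e^{(xb-\kappa(x))/2}-1-xb/2\big|\leq CT^2x^2.$$
Taylor's formula in $L^2$ gives $\|\tau_x\psi-\psi-xs\psi/2\|\leq Tx^2/2$. By \eqref{b}, the Hellinger distance between $\tau_xp$ and $e^{xb-\kappa(x)}p$ is thus at most $CT^2x^2+|x|/n$. We may therefore replace each density $\tau_{a_i}p$ by $e^{a_ib-\kappa(a_i)}p$, at a total cost
$$H^2\leq Cn(T^4r^4+r^2n^{-2})\leq Cn^{-\delta}.$$
In the new experiment the values of $b$ at the observations are sufficient.

STEP 2: Coupling. Extend $a$ by zeros so that its length is a multiple of $m$; this only adds ancillary observations. On each block of length $m$, independently, take the coupling of Lemma \ref{coupling} for $\zeta=b(\xi)$, and call its law $\mathbb P$. With sums over the block, put
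$$\Lambda=\sum\big(a_i\zeta_i-\kappa(a_i)\big),\qquad\Lambda'=\sum\big(a_iZ_i-a_i^2/2\big).$$
By sufficiency, the products over the blocks of the laws $e^\Lambda\mathbb P$ form an experiment equivalent to that of Step 1. The products of the laws $e^{\Lambda'}\mathbb P$ form one equivalent to the Gaussian experiment.

Since $mr^2=1$, both $\E e^{2\Lambda}$ and $\E e^{2\Lambda'}$ are bounded by a constant. Hence
$$H^2(e^\Lambda\mathbb P,e^{\Lambda'}\mathbb P)\leq\E\big[(\Lambda-\Lambda')^2(e^\Lambda+e^{\Lambda'})\big]\leq C\Big\|\sum a_i(\zeta_i-Z_i)\Big\|_4^2+CT^2r^2.$$
By \eqref{Theta}, a dyadic interval $J$ of length $l\leq m$ has $\osc_J(a)^2\leq Cn^{-1-5\delta}l$, unless it contains both original and added indices. This happens for at most one interval of each length, and then $\osc_J(a)\leq2r$. There are at most $n/m=nr^2$ blocks, and at most $n/l$ intervals of length $l$. The sum of the squared Hellinger distances is therefore at most
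$$CT^2m^{2/q}\log n\,\big(nr^4+n^{-5\delta}\log n+r^2\log n\big)\leq Cn^{-\delta},$$
because $T^2m^{2/q}\leq n^{\delta/2}$.
\end{proof}

\subsection{A preliminary estimator}\label{sec:pilot}
The density $p$ may be almost periodic, so we do not search for $\theta$ globally. We follow it from one block to the next.

\begin{lemma}\label{pilot}
In each of $\Ei^{\rm o},\Ei^{\rm e},\mathscr G^{\rm o},\mathscr G^{\rm e}$ there is an estimator $\hat\theta$ such that, for all $\theta\in\Theta$, $\max_{i\leq n}|\hat\theta_i-\theta_i|\leq r/3$ with probability at least $1-1/n$.
\end{lemma}
\begin{proof}
Let $g(x)=\E b(\xi+x)$. By \eqref{b}, $|g'(0)-1|=|\E b(\xi)s(\xi)-1|\leq1/n$, and
$$|g''|\leq T\|p''\|_{L^1}\leq T\big(2\|\psi'\|^2+2\|\psi''\|\big)\leq3T^2.$$
So $g'\geq1/2$ on $[-x_0,x_0]$, where $x_0=1/(10T^2)$. Let $g^{-1}$ be the inverse of this restriction, extended by constants to a $2$-Lipschitz function on $\R$.

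Put $m_0=\lceil n^{1/2+2\delta}\rceil$ and cut $\{1,\dots,n\}$ into consecutive blocks $\mathcal B_1,\mathcal B_2,\dots$ with lengths in $[m_0,2m_0)$. By \eqref{Theta}, the oscillation of $\theta$ over two adjacent blocks is at most $Cn^{-1/4-\delta}=o(r)$. Define $z_0=0$ and
$$z_j=z_{j-1}+g^{-1}(\bar b_j),$$
where $\bar b_j$ is the average of $b(Y_i-z_{j-1})$ over the observed indices $i\in\mathcal B_j$. Put $\hat\theta_i=z_j$ for $i\in\mathcal B_j$.

Suppose that $|\theta_i-z_{j-1}|\leq x_0$ on $\mathcal B_j$. For $j=1$ this follows from \eqref{Theta}. Given the earlier blocks, $\bar b_j$ then has mean $g(x)$ for some $x$ between the extreme values of $\theta_i-z_{j-1}$ on $\mathcal B_j$. By Hoeffding's inequality, with conditional probability at least $1-n^{-2}$,
$$|\bar b_j-g(x)|\leq CT\sqrt{\log n/m_0}=o(r).$$
In that case $|z_j-\theta_i|\leq r/3\leq x_0$ on $\mathcal B_j\cup\mathcal B_{j+1}$. The lemma follows by induction and a union bound.
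\end{proof}

\subsection{Construction of a good frequency}\label{sec:freq}
We turn to Theorem \ref{teo2}(b). We must find $u$ with $2\Psi(u)/u^2$ hardly larger than the inverse of the information, and with $\Psi(u)$ not too large. We shall draw it at random.

In this section $L$ is a Lévy process on $\R$ with finite variance and $I(1/2)<\infty$. For $t\geq1/2$ the density of $L_t$ is bounded by $I(t)^{1/2}$, so its entropy $\Ent(t)=-\int p_t\log p_t$ is finite. Let $p=p_1$, $s=s_1$ and $\psi=\sqrt p$, and consider the symmetric probability measure
$$\mu(du)=\frac1{2\pi}|\hat\psi(u)|^2du.$$
The following use of entropy increments is borrowed from the theory of random walks on groups \cite{KV,EK,BDKY}.

\begin{lemma}\label{entropy}
$\int\Psi\,d\mu\leq\Ent(1)-\Ent(1/2)$.
\end{lemma}
\begin{proof}
Let $j\geq1$, $\varepsilon=1/(2j)$, and let $Y$ be a copy of $L_\varepsilon$ independent of $L$. The increment $\Ent(t+\varepsilon)-\Ent(t)$ is the mutual information between $Y$ and $Y+L_t$. By data processing it is non-increasing in $t$, so
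$$\Ent(1)-\Ent(1/2)\geq j\big(\Ent(1+\varepsilon)-\Ent(1)\big).$$
The last increment is the mean Kullback--Leibler divergence of $\tau_Yp$ from $p_{1+\varepsilon}$. This divergence dominates $H^2$, so the increment is at least
$$\E\big\|\tau_Y\psi-\sqrt{p_{1+\varepsilon}}\big\|^2\geq\E\|\tau_Y\psi-\E\tau_Y\psi\|^2=\int\big(1-e^{-\Psi/j}\big)d\mu.$$
Let $j\to\infty$ and use Fatou's lemma.
\end{proof}

Since $\int u^2d\mu=I(1)/4$, a frequency drawn from $\mu$ already gives the desired bound up to a factor of the order of the entropy increment. To remove this factor we add up many positive frequencies. The square of their sum grows quadratically with their number, while the entropy enters only linearly.

\begin{prop}\label{random}
Suppose that $I(1)=1$, $I(1/2)\leq D$ and $\int\Psi d\mu\leq D$. For all $U,\lambda>0$ there is a random variable $S\geq0$ such that
$$\lambda\Big(1-\frac{4D^2}{U^2}\Big)\leq\E S\leq\lambda,\qquad\Var S\leq U\lambda,$$
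and
\begin{equation}\label{key}
\E\Psi(S)\leq\frac{\lambda^2}2\Big(1+\frac{12D^{3/2}}U\Big)^2+6\lambda UD.
\end{equation}
\end{prop}
\begin{proof}
Let $S$ be compound Poisson with Lévy measure
$$\Pi(du)=8\lambda\,u\,\I_{0<u\leq U}\,\mu(du).$$
Then $\E S=4\lambda\int_{|u|\leq U}u^2d\mu$ and $\Var S=\int u^2d\Pi\leq U\E S$. We have $4\int u^2d\mu=1$ and, by Fact \ref{scores}, $\int u^4d\mu=\|\psi''\|^2\leq D^2$. This gives the bounds on the mean and the variance.

STEP 1: Linearization. Put $g(x)=\int\sin(ux)\Pi(du)$. From the characteristic function of $S$,
$$1-\E\cos(xS)\leq\int(1-\cos ux)\Pi(du)+1-\cos g(x).$$
Integrate against $\nu$ and add the Gaussian term. Since $\int\Psi d\Pi\leq4\lambda UD$, we get
\begin{equation}\label{step1}
\E\Psi(S)\leq4\lambda UD+\frac{\sigma^2(\E S)^2}2+\int\big(1-\cos g(x)\big)\nu(dx).
\end{equation}
Let $a(x)$ be the projection of $g(x)$ on $[-1,1]$, and put
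$$a_0=\sigma\E S,\qquad\mathsf a^2=a_0^2+\int a^2d\nu.$$
This is finite because $|a(x)|\leq\min(1,\lambda|x|)$. Note that $1-\cos g\leq ag-a^2/2$.

Let $\varphi$ be obtained from $-\psi'$ by removing the frequencies $|u|>U$, so that $\hat\varphi(u)=iu\hat\psi(u)\I_{|u|\leq U}$. By Plancherel's formula,
$$g(x)=4\lambda\langle\varphi,\tau_x\psi-\psi\rangle,\qquad\E S=4\lambda\langle\varphi,-\psi'\rangle.$$
Therefore \eqref{step1} gives
\begin{equation}\label{step1b}
\E\Psi(S)\leq4\lambda UD+4\lambda\langle\varphi,F\rangle-\frac{\mathsf a^2}2,\qquad F=-a_0\sigma\psi'+\int a(x)(\tau_x\psi-\psi)\,\nu(dx).
\end{equation}
Again by Plancherel's formula,
\begin{equation}\label{energy}
\sigma^2\|\psi'\|^2+\int\|\tau_x\psi-\psi\|^2\nu(dx)=2\int\Psi d\mu\leq2D.
\end{equation}
So the integral defining $F$ converges in $L^2$, and $\|F\|\leq\mathsf a\sqrt{2D}$.

STEP 2: A probabilistic form of $F$. From $2\psi(\tau_x\psi-\psi)=\tau_xp-p-(\tau_x\psi-\psi)^2$ we obtain $2\psi F=G-\Gamma$, where
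$$G=-a_0\sigma p'+\int a(x)(\tau_xp-p)\,\nu(dx),\qquad\Gamma=\int a(x)(\tau_x\psi-\psi)^2\,\nu(dx).$$
Both integrals converge in $L^1$, by \eqref{energy} and $\|\tau_xp-p\|_{L^1}\leq2\|\tau_x\psi-\psi\|$. Since $|a|\leq1$, we have $\|\Gamma\|_{L^1}\leq2D$.

Let $W$ and $\tilde N$ be the Brownian motion and the compensated jump measure in the Lévy--Itô decomposition of $L$. Put
$$\Xi=a_0W_1+\int_0^1\!\!\int a(x)\tilde N(dt,dx),\qquad\text{so that}\qquad\E\Xi^2=\mathsf a^2.$$
Differentiating the joint characteristic function of $(\Xi,L_1)$ in its first argument at zero gives
$$\E\big[\Xi e^{iuL_1}\big]=\hat p(u)\Big(iua_0\sigma+\int a(x)(e^{iux}-1)\nu(dx)\Big)=\hat G(u).$$
Hence $\int\bar sG=\E[\bar s(L_1)\Xi]$ for every bounded measurable $\bar s$.

STEP 3: Conclusion. Take $\bar s=s\I_{|s|\leq U}$ and $\bar\varphi=\bar s\psi/2$. Since $\E\bar s(L_1)^2\leq1$, Step 2 gives
$$4\langle\bar\varphi,F\rangle=\int\bar s\,(G-\Gamma)\leq\mathsf a+2UD.$$
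Both $\varphi$ and $\bar\varphi$ approximate $-\psi'=s\psi/2$. By Fact \ref{scores},
$$\|\varphi-\bar\varphi\|\leq\frac{\|\psi''\|}U+\frac{\|s(L_1)\|_4^2}{2U}\leq\frac{2D}U,$$
so $4\langle\varphi-\bar\varphi,F\rangle\leq12\,\mathsf aD^{3/2}/U$. Inserting these two bounds in \eqref{step1b}, we find
$$\E\Psi(S)\leq6\lambda UD+\lambda\mathsf a\Big(1+\frac{12D^{3/2}}U\Big)-\frac{\mathsf a^2}2.$$
Maximizing over $\mathsf a$ gives \eqref{key}.
\end{proof}

\subsection{Consequences of Assumption (P)}\label{sec:scales}
Assume (P) and $n\geq3$; constants now depend only on $A$. Average the inequality $\Psi(u)\leq n$ over $|u|\leq n^{-A}$. Since $1-(\sin y)/y\geq\min(y^2/8,1/2)$, we find
$$\nu(|x|>2n^A)\leq2n,\qquad\sigma^2+\int_{|x|\leq2n^A}x^2\nu(dx)\leq8n^{2A+1}.$$
Let $\tilde L$ be obtained from $(L_{t/n})_{t\geq0}$ by removing the jumps larger than $2n^A$ in absolute value and centring. Marking its attributes by a tilde, we have
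\begin{equation}\label{tilde}
\tilde\Psi\geq\Psi/n-4,\qquad\Var\tilde L_1\leq8n^{2A},\qquad\tilde I(1)\geq I(1/n).
\end{equation}

\begin{lemma}\label{band}
If $U>0$ and $\Psi(u)\geq330A\,n\log n$ for all $|u|\geq U$, then $\tilde I(1/2)\leq CU^2$. In any case, $\tilde I(1/2)<\infty$ and $\widetilde{\Ent}(1)-\widetilde{\Ent}(1/2)\leq C\log n$.
\end{lemma}
\begin{proof}
By (P), $U>n^{-A}$. Let $\phi$ be the characteristic function of $\tilde L_{1/6}$. By \eqref{tilde},
$$|\phi(u)|\leq2e^{-\Psi(u)/6n},\qquad|\phi'(u)|\leq2n^{2A}|u||\phi(u)|.$$
In particular $|\phi(u)|\leq2|u|^{-10/3}$ for $|u|\geq n^A$, so $\tilde L_{1/6}$ has a $C^1$ density. Fix a smooth even function $\chi$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Split the derivative of the density as $g_1+g_2$, where $\hat g_1(u)=-iu\chi(u/U)\phi(u)$.

The function $g_1$ is the convolution of a probability measure with a kernel of $L^1$ norm $CU$, so $\|g_1\|_{L^1}\leq CU$. For $g_2$, the Cauchy--Schwarz inequality and Plancherel's formula give
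\begin{align*}
\|g_2\|_{L^1}^2&\leq C\big(\|\hat g_2\|^2+\|\hat g_2'\|^2\big)\leq Cn^{4A}\int_{|u|\geq U}(1+u^2)^2|\phi(u)|^2du\\
&\leq Cn^{4A}\sup_{|u|\geq U}|\phi(u)|^{1/5}\int(1+u^2)^2|\phi(u)|^{9/5}du\leq Cn^{4A}\,n^{-11A}\,n^{5A}\leq CU^2.
\end{align*}
Fact \ref{bcg} now gives $\tilde I(1/2)\leq CU^2$.

By (P) we may always take $U=n^{17A}$. So the density of $\tilde L_{1/2}$ is bounded by $Cn^{17A}$, and $\widetilde{\Ent}(1/2)\geq-C\log n$. Finally, $\widetilde{\Ent}(1)\leq\frac12\log(2\pi e\Var\tilde L_1)\leq C\log n$.
\end{proof}

\subsection{Proofs of Theorems \ref{teo1}, \ref{teo2} and \ref{teo3}}\label{sec:end}
\begin{proof}[Proof of Theorem \ref{teo1}]
(a) Small values of $n$ are absorbed in $C$. The set $\Theta$ is bounded, so it contains a finite $r/3$-net for the maximum norm. With probability at least $1-1/n$, the point of the net closest to the estimator of Lemma \ref{pilot} is within $r$ of $\theta$. Apply Fact \ref{split} and Lemma \ref{local} twice, taking the estimator first from $\Ei^{\rm o}$ and then from $\mathscr G^{\rm e}$:
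$$\Delta(\Ei^{\rm o}\otimes\Ei^{\rm e},\Ei^{\rm o}\otimes\mathscr G^{\rm e})+\Delta(\Ei^{\rm o}\otimes\mathscr G^{\rm e},\mathscr G^{\rm o}\otimes\mathscr G^{\rm e})\leq Cn^{-\delta/2}.$$
Let $\bar f$ be equal, on each sampling interval, to the mean of $f$ on that interval. By sufficiency, $\mathscr G^{\rm o}\otimes\mathscr G^{\rm e}$ is equivalent to white noise of level $v_n$ with drift $\bar f$, as in \cite{BL}. By \eqref{hell}, replacing $\bar f$ by $f$ costs at most $Mn^{-\alpha}/\sqrt{v_n}\leq n^{-\gamma/2}$. This proves (a), on the line and on the circle.

(b) Take $C\geq1$, and call the integers to be covered \emph{exceptional}. If $v_n\geq(B+M)^2n$, then by \eqref{hell} both $\Qi_n$ and $\Wh(v_n)$ are within $n^{-1/2}/2$ of an experiment carrying no information, and $n$ is not exceptional. Also $\omega_n\geq(B+M)^2n^{-3/2}/2$. Together with (a), this shows that every exceptional $n$ satisfies
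$$1\leq(B+M)^2I(1/n)\leq2n^{5/2}\leq N^6,\qquad I\big(1/(kn)\big)>N^cI(1/n).$$
Let $n_1$ be the first exceptional integer, and $n_{j+1}$ the first one not smaller than $kn_j$. Since $I$ is non-increasing, $I(1/n_{j+1})>N^cI(1/n_j)$. So the sequence has at most $1+6/c$ terms. The intervals $[n_j,kn_j]$ cover all exceptional integers, and each is a union of $\log_2k$ octaves.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo2}]
(a) We may assume $I^h(1/n)<\infty$. Let $\xi$ be $L_{1/n}$ modulo $h$, let $s$ be its score, and put $\phi=\E e^{iu\xi}$. Integration by parts gives $\E[s(\xi)(e^{iu\xi}-\phi)]=iu\phi$. Hence $u^2|\phi|^2\leq I^h(1/n)(1-|\phi|^2)$, where $|\phi|^2=e^{-2\Psi(u)/n}$. The last claim follows from $e^x-1\leq xe^x$.

(b) Put $\ell=\log n$ and $\tilde v=1/\tilde I(1)$. By Lemma \ref{band} and \eqref{tilde}, $0<n\tilde v\leq v_n$. Let
$$\rho=\min\big(2,\,V(n\ell^6)/(n\tilde v)\big).$$
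It is enough to prove $\rho\leq1+C\ell^{-1/4}$ for large $n$, and we may assume $\rho\geq1$. By the definition of $V$,
\begin{equation}\label{contra}
\Psi(u)/n\geq\frac\rho2\min(\tilde vu^2,\ell^6)\qquad\text{for all }u.
\end{equation}
For large $n$, Lemma \ref{band} therefore applies with $U^2=660A\ell/\tilde v$ and gives $\tilde I(1/2)\leq C\ell/\tilde v$.

The process $L^*=\tilde L/\sqrt{\tilde v}$ has information $1$ at time $1$, and entropy increments are invariant under scaling. By Lemmas \ref{entropy} and \ref{band}, $L^*$ satisfies the hypotheses of Proposition \ref{random} with $D=C\ell$. Apply that proposition with $U=\ell^{7/4}$ and $\lambda=\ell^3/2$, and put $z=\E S$. Writing $\Psi^*$ for the exponent of $L^*$, we get
$$\lambda(1-C\ell^{-3/2})\leq z\leq\lambda,\qquad\Var S\leq2\ell^{-5/4}\lambda^2,\qquad\E\Psi^*(S)\leq\frac{\lambda^2}2\big(1+C\ell^{-1/4}\big).$$
On the other hand $2z^2\leq\ell^6$, so \eqref{tilde} and \eqref{contra} give $\Psi^*(u)\geq\frac\rho2\min(u^2,2z^2)-4$. The polynomial
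$$z^2+2z(u-z)-(u-z)^2=u^2-2(u-z)^2=2z^2-(u-2z)^2$$
lies below $\min(u^2,2z^2)$. Hence
$$\E\Psi^*(S)\geq\frac\rho2(z^2-\Var S)-4\geq\rho\,\frac{\lambda^2}2\big(1-C\ell^{-5/4}\big).$$
Comparing the two bounds on $\E\Psi^*(S)$ gives $\rho\leq1+C\ell^{-1/4}$.

For the last claim, enlarge $C$ and choose $u\neq0$ with $\Psi(u)\leq n\ell^6$ and $2\Psi(u)/u^2\leq(1+C\ell^{-1/4})v_n$. For $h=2\pi/|u|$ and $n'\geq n\ell^7$, part (a) gives $v^h_{n'}\leq e^{2/\ell}\,2\Psi(u)/u^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo3}]
(a) Let $u=2\pi/h_n$. By \eqref{PsiR} and \eqref{lattice}, $2\Psi(u)/u^2\sim\sigma_n^2$, so $\Psi(u)/n\to0$. Theorem \ref{teo2}(a) gives
$$\sigma_n^2\leq v_n\leq v_n^{h_n}\leq(1+o(1))\sigma_n^2.$$
Since $I^{h_n}(1/(kn))\leq I(1/(kn))\leq kn/\sigma_n^2$, condition \eqref{slow} holds for large $n$, both on the line and on the circle. Apply Theorem \ref{teo1}(a).

(b) Compare the drifts $0$ and $f(t)=M\sigma_nt$, which both lie in $\F$. Their affinity in $\Wh(w_n)$ tends to $e^{-M^2/24}$. By \eqref{shift}, their affinity in $\Qi_n$ is at least $\prod_i(1-\theta_i^2/8)$, with $\theta_i$ as in Section \ref{sec:local}. Here $\max_i\theta_i^2\leq M^2/n$ and $\sum_i\theta_i^2\leq M^2\sigma_n^2/(3v_n)$. Affinity is not decreased by kernels and is uniformly continuous in total variation, so
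$$\exp\Big(-\frac{M^2\sigma_n^2}{24v_n}\Big)\leq e^{-M^2/24}+o(1).$$
Thus $v_n\leq(1+o(1))\sigma_n^2$. By Theorem \ref{teo2}(b) there are $u_n\neq0$ with $\Psi(u_n)\leq n\log^6n$ and $2\Psi(u_n)/u_n^2\leq(1+o(1))\sigma_n^2$. Put $h_n=2\pi/|u_n|$. The first inequality gives $\sigma_n^2u_n^2\leq2n\log^6n$, hence the lower bound on $h_n$. The second one and \eqref{PsiR} give \eqref{lattice}.
\end{proof}

Theorem \ref{teo0} follows from Theorems \ref{teo1} and \ref{teo2} with $\gamma<\min(2\alpha,1)-a$. Indeed, for large $N$ and $n\geq N$ we then have $v_n\geq\sigma^2\geq n^{-a}\geq\omega_n$, and the moment bound implies (P) with a larger constant.

\appendix
\section{Proofs of the auxiliary facts and of the examples}
\begin{proof}[Proof of Fact \ref{scores}]
Suppose first that $\sigma>0$. Then $p_t$ is smooth and positive. The variables $(p_t'/p_t)(L_t)$ and $(p_t''/p_t)(L_t)$ are conditional expectations of polynomials in the Gaussian part, so they have all moments. The identity $p_t''=p_{t/2}'*p_{t/2}'$ means that
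$$(p_t''/p_t)(L_t)=\E\big[s_{t/2}(L_{t/2})\,s_{t/2}(L_t-L_{t/2})\,\big|\,L_t\big].$$
Omitting the arguments, we get $\|p_t''/p_t\|_q\leq\|s_{t/2}\|_q^2$. For an integer $q\geq2$, the derivative of $s_t^{2q-1}p_t$ has integral zero, that is,
$$(2q-2)\,\E s_t^{2q}=(2q-1)\,\E\big[s_t^{2q-2}p_t''/p_t\big].$$
Hölder's inequality gives $\|s_t\|_{2q}^2\leq\frac32\|s_{t/2}\|_q^2$, and the first bound follows by iteration. The second follows from
$$\|(\sqrt{p_t})''\|=\big\|\tfrac12p_t''/p_t-\tfrac14s_t^2\big\|_2\leq\big(\tfrac12+\tfrac38\big)I(t/2).$$

In general, add to $L$ an independent Brownian motion of variance $\varepsilon$ per unit time. This does not increase $I$. As $\varepsilon\to0$, the density at time $t$ and its derivative converge in $L^1$ to $p_t$ and $p_t'$. The first bound passes to the limit by Fatou's lemma, and the second by weak compactness in $L^2$. The proof on the circle is identical.
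\end{proof}

\begin{proof}[Proof of Fact \ref{split}]
For each $j$ choose a kernel that almost attains the deficiency on $\Theta_j$. Keep the first observation, and apply to the second the kernel with index $\hat\jmath$. Conditioning on the first observation gives the bound. The two directions are symmetric.
\end{proof}

\begin{proof}[Proof for Example \ref{ex1}]
The zeros of $\Psi$ form a group, which is trivial because $\Psi\to\infty$. So $\Psi(u)/u^2$ is bounded below on bounded sets, using Fatou's lemma near $0$. It follows that $V(s)\geq s^{1-2/\beta-o(1)}$ as $s\to\infty$. Theorem \ref{teo2}(b) gives $v_n\geq\omega_n$ for large $n$, and Theorem \ref{teo1}(b) applies. If $\Psi(u)=|u|^{\beta+o(1)}$, then $V(s)=s^{1-2/\beta+o(1)}$. Theorem \ref{teo2} then gives $v_n=n^{1-2/\beta+o(1)}$, which implies \eqref{slow} for large $n$.
\end{proof}

\begin{proof}[Proof for Example \ref{ex2}]
Assumption (P) holds, and we apply Theorem \ref{teo3}. In the first case take $h_n=1$. In the third case $\int\dist(x,h\Z)^2G(dx)\asymp\min(h^2,1)$, which gives $\varrho_*=1$.

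In the second case let $x_1,\dots,x_d$ be the atoms. For integers $q\geq1$ put $e(q)=\max_j\dist(qx_j/x_1,\Z)$. Schmidt's theorem \cite{Sch} states that $e(q)\geq c_\varepsilon q^{-1/(d-1)-\varepsilon}$ for every $\varepsilon>0$. Dirichlet's theorem provides $q\leq Q$ with $e(q)\leq CQ^{-1/(d-1)}$, and then necessarily $q=Q^{1-o(1)}$. Take $Q=\sqrt n/\log n$ and $h_n=|x_1|/q$. The integral in \eqref{lattice} is then at most $n^{\varrho-d/(d-1)+o(1)}$.

Conversely, let $\varrho>d/(d-1)$ and suppose that \eqref{lattice} holds with $h_n\geq n^{-1/2-o(1)}$. Then $\epsilon_n=\max_j\dist(x_j,h_n\Z)$ satisfies $n^\varrho\epsilon_n^2\to0$. Choose integers $q_j$ with $|x_j-q_jh_n|\leq\epsilon_n$. For large $n$ they are non-zero and of order $1/h_n$, and $|q_1x_j-q_jx_1|\leq C\epsilon_n|q_1|$. So $e(|q_1|)\leq C\epsilon_n|q_1|$. Schmidt's theorem gives $\epsilon_n^2\geq n^{-d/(d-1)-o(1)}$, a contradiction.
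\end{proof}

\begin{proof}[Proof for Example \ref{ex3}]
The law of $L_{1/n}$ is a mixture of the laws $\No(0,n^{-2}+j)$, where $j$ is Poisson with mean $\log n$. By convexity of the Fisher information, $I(1/n)\leq n+1$, so $v_n\geq1/2$.

An interval is free of jumps with probability $1/n$. Given that it is not, the increment has a density bounded by $C\log^{-1/2}n$. So, with probability tending to one uniformly in $f$, the jump-free intervals are exactly those whose increment is at most $n^{-1}\log^{1/4}n$ in absolute value. Revealing them changes the experiment by $o(1)$. Replacing $f$ by $0$ on all the other intervals costs $H^2=O(1/n)$. Hence, under the zero drift, the likelihood ratio of $f(t)=Mt$ converges in law to
$$\exp\sum_{j\leq P}\big(f(U_j)Z_j-f(U_j)^2/2\big),$$
where $P$ is Poisson with mean $1$, the $U_j$ are uniform on $[0,1]$, the $Z_j$ are standard Gaussian, and all are independent. This law has an atom of mass $e^{-1}$ at $1$. In white noise every limit law of a likelihood ratio is log-normal or constant, so equivalence fails. As the limit is not constant, \eqref{hell} also shows that $v_n=O(1)$.

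Finally, $\Psi(u)\geq n\log n\,(1-e^{-u^2/2})$. If $\Psi(u)\leq\frac12n\log n$, then $e^{-u^2/2}\geq\frac12$. So $1-e^{-u^2/2}\geq u^2/4$, and $2\Psi(u)/u^2\geq\frac12n\log n$.
\end{proof}

\end{document}
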